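# Gaussian approximation for high dimensional time series without summable physical dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the Kolmogorov distance between the largest coordinate of a sum of $n$ observations from a $p$-dimensional causal time series and that of a Gaussian vector with the same covariance. The bound measures how far the sum is from a function of the earlier innovations plus a function of the later ones. It requires neither stationarity, nor a nonsingular covariance, nor summable physical dependence coefficients, and it has a relative error version for tail probabilities. Suppose that the effect of one innovation and the interaction of two innovations decay polynomially with exponents $\beta,\lambda>1/2$, in moments of order $\log(pn)$ and with polylogarithmic constants. Then the distance is at most $n^{(1-\beta)_++(1-\lambda)_+}/s_n$ times a power of $\log(pn)$, where $s_n$ is the smallest standard deviation among the coordinates of the sum. Throughout the long memory range $1/2<\beta<1$, bivariate triangular arrays show that this order, capped at one, is optimal up to logarithms.

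## 1. Introduction

Consider a $p$-dimensional time series generated from i.i.d. random elements $\{\epsilon_i\}_{i\in\mathbb Z}$ by
$$x_i=(x_{i1},\dots,x_{ip})^\top=\mathcal G_i(\dots,\epsilon_{i-1},\epsilon_i).\tag{1}$$
The measurable filters $\mathcal G_i$ may depend on $i$ and on the sample size $n\ge4$. We assume that the $x_i$ are centered and square integrable. Put $X=n^{-1/2}\sum_{i=1}^nx_i$ and let $Y\sim N(0,\operatorname{cov}X)$. The covariance may be singular, but $\sigma_j^2=\operatorname{var}X_j$ must be positive for each $j$. With $T_X=\max_jX_j$ and $T_Y=\max_jY_j$, we study
$$\rho_n=\sup_{t\in\mathbb R}|P(T_X\le t)-P(T_Y\le t)|.$$

Chernozhukov, Chetverikov and Kato [7] showed for independent data that $\rho_n$ can vanish with $p$ exponentially large in a power of $n$. Zhang and Cheng [20] extended this to model (1) through the physical dependence measure of Wu [17]. Their Theorem 2.1 has leading term $n^{-1/8}$ and requires the coefficients to be summable even after multiplication by the lag. Related bounds are in [4, 19].

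For independent data and arbitrary covariance, the rate $n^{-1/2}$ up to logarithms is now known [8, 10, 12], as are relative error bounds [6, 10]. The closest result for time series is due to Jirak, Peer and Wu [11]. They treat stationary series whose standardized coefficients, in moments of order $\log(pn)$, have tail sums at most $K(1+k)^{-\alpha}$. They obtain the order $Kn^{-1/2}\log^{3/2}(ep)$ for $\alpha>1/2$ and $Kn^{-\alpha}$ up to logarithms for $0<\alpha\le1/2$. They also show that these powers of $n$ are optimal in their class.

These results under physical dependence all need summable coefficients, and so exclude long memory. The high dimensional results we know beyond that range use special structure, such as sample covariances of linear processes [18] or functionals of Gaussian processes [3].

This paper removes the summability assumption for the general model (1). Theorem 2.1 bounds $\rho_n$ by the part of $X$ that links the two sides of a time point. A single innovation may influence the series for a long time, provided that it does not interact strongly with distant innovations. Corollary 2.1 makes this explicit through first and second order dependence coefficients. Theorem 3.1 shows that the resulting power of $n$ is optimal under long memory.

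For illustration, let the coefficients at lag $k$ be $O(k^{-\beta})$, let $\min_j\sigma_j$ be bounded away from zero, and ignore logarithms. The last column uses Assumption 2.1 with $\lambda=\beta$, which includes a second order condition. It does not use stationarity.

| Decay exponent | Stationary series [11] | This paper |
|---|---|---|
| $\beta\ge3/2$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $1<\beta<3/2$ | $n^{1-\beta}$ | $n^{-1/2}$ |
| $3/4<\beta\le1$ | not covered | $n^{3/2-2\beta}$ |
| $1/2<\beta\le3/4$ | not covered | approximation can fail |

We do not claim optimal logarithmic factors. For stationary series with $\alpha>1/2$, those in [11] are smaller.

The main tool is a multiplicative comparison for log-concave test functions, proved by induction over a binary tree of time intervals. Several ingredients come from earlier work:

- Splitting at a time point is reminiscent of Tsirelson's splittable processes [16], and second order differences appear in Chatterjee's method [5].
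- Logistic smoothing is used in [8].
- Our condition on Hessians is a form of the self-concordance of Bach [1]. He and Cheng [10] showed that it survives Gaussian smoothing for logistic weights, using a variational formula; see also [2].
- The normal cone argument in Lemma A.5 goes back to Nazarov [13], and is used for pairs of faces in [10].

Section 2.1 gives the comparison, Section 2.2 the results for time series, and Section 2.3 two examples. Section 3 treats optimality. The proofs are in the Appendix.

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the usual vector norms, and $\|z\|_q=(E|z|^q)^{1/q}$ for $q>0$. Inequalities between vectors are coordinatewise, $\mathbf 1$ is the vector of ones, and $\preceq$ is the semidefinite order. Square brackets denote evaluation of a multilinear form, and $z_+=\max(z,0)$. A rectangle is a product of intervals. Positive constants $C,c$ are absolute unless stated otherwise.

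## 2. Gaussian approximation theory

### 2.1. Almost additive functionals

Let $\xi_1,\dots,\xi_N$ be independent random elements, $N\ge4$. Let $F=F(\xi_1,\dots,\xi_N)\in\mathbb R^p$ be centered and square integrable, and let $Z\sim N(0,\operatorname{cov}F)$. For an interval $I$ of indices, write $\xi_I=(\xi_i)_{i\in I}$ and $F_I=E[F\mid\xi_I]$.

Bisect $\{1,\dots,N\}$ repeatedly, as evenly as possible, until only singletons remain. This gives a binary tree with $d=\lceil\log_2N\rceil+1$ levels. Put $D_I=F_I$ for a singleton, and
$$D_I=F_I-F_{I'}-F_{I''}$$
for a node with left child $I'$ and right child $I''$. Then $F=\sum_ID_I$, and at every internal node
$$E[D_I\mid\xi_{I'}]=E[D_I\mid\xi_{I''}]=0.\tag{2}$$
The $D_I$ are therefore uncorrelated. Those on the same level are independent.

Call $h=e^{-V}$ *$t$-regular* if $V$ is smooth and convex, has bounded derivatives of every positive order, and satisfies
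$$|\nabla V(x)|_1\le t,\qquad\nabla^2V(x+u)\preceq e^{t|u|_\infty}\nabla^2V(x)\qquad(x,u\in\mathbb R^p).$$

**Proposition 2.1.** *There is an absolute constant $C_0$ with the following property. Suppose that $|D_I|_\infty\le\delta$ almost surely for all $I$, that $h$ is $t$-regular, and that $\tau=C_0t\delta d\le1/10$. Then*
$$\|h(e^{\tau}Z)\|_{e^{-3\tau}}\le Eh(F)\le\|h(e^{-\tau}Z)\|_{e^{3\tau}}.\tag{3}$$

A smoothed rectangle indicator can be written as a signed sum of regular functions over dyadic values of $t$. At scale $t$, the relative error in (3) is proportional to $t$, while the Gaussian mass is at most of order $1/t$, up to logarithms. Every scale thus obeys the same error bound, which leads to the next result.

**Proposition 2.2.** *Suppose that $|D_I|_\infty\le\delta$ almost surely for all $I$ and that $\operatorname{var}F_j=1$ for all $j$. Let $l\ge\max\{2,\log(pN)\}$ and $\eta=\delta l^{5/2}\log^2N$. If $\eta\le c$, then for all $y\in\mathbb R^p$,*
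$$|P(F\not\le y)-P(Z\not\le y)|\le C\eta P(Z\not\le y)+Ce^{-l}.$$

### 2.2. Time series with short or long memory

Return to (1) and put $F=(X_j/\sigma_j)_{j\le p}$. Choose $N\ge n$ and let $k_0=n-N+1$. Define
$$R_k=F-E[F\mid\epsilon_a,\,a<k]-E[F\mid\epsilon_a,\,a>k],\qquad k_0<k\le n.$$
The remote past is accounted for by $R_{k_0}=F-E[F\mid\epsilon_a,\,a>k_0]$. Set
$$\chi_{N,q}=\Big(\sum_{k=k_0}^nE|R_k|_\infty^q\Big)^{1/q}.$$
When $x_i=\mathcal G_i(\epsilon_i)$ and $N=n$, the vector $R_k$ is the $k$th standardized summand. Thus $\chi_{N,q}$ extends the Lyapunov ratio. Our main result is as follows.

**Theorem 2.1.** *Let $N\ge n$, $q\ge2$ and $\gamma\in(0,1)$. Put $l=\log(2pN/\gamma)$ and*
$$\eta=\gamma^{-1/q}\chi_{N,q}\,l^{5/2}\log^2N.$$
*If $\eta\le c$, then every rectangle $A$ satisfies*
$$|P(X\notin A)-P(Y\notin A)|\le C\eta\,P(Y\notin A)+C\gamma.\tag{4}$$
*Without any smallness condition,*
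$$\rho_n\le C\log^{5/2}(pN)\,(\log N)^2\,\chi_{N,q}^{q/(q+1)}.\tag{5}$$
*The constants are absolute.*

To evaluate $\chi_{N,q}$, let $\{\epsilon_a'\}$ be an independent copy of the innovations. For a function $W$ of the innovations, let $\Delta_aW$ be $W$ minus its version with $\epsilon_a$ replaced by $\epsilon_a'$. The physical dependence coefficients and their tail sums are
$$\theta_{k,j,q}=\sup_i\|\Delta_{i-k}x_{ij}\|_q,\qquad\Theta_{m,j,q}=\sum_{k\ge m}\theta_{k,j,q}.$$

**Assumption 2.1.** For some $\beta,\lambda>1/2$ and $K>0$, and for all $j$ and $a<b\le i$,
$$\|\Delta_bx_{ij}\|_q\le K(1+i-b)^{-\beta},\qquad\|\Delta_a\Delta_bx_{ij}\|_q\le K(1+i-b)^{-\beta}(b-a)^{-\lambda}.$$

The number $K$ may depend on $q$, $n$ and $p$. For $\beta\le1$, every $\Theta_{m,j,q}$ may be infinite. Write
$$s_n=\sqrt n\min_j\sigma_j,\qquad\omega_n(\beta)=\sum_{k=1}^nk^{-\beta}.$$

**Corollary 2.1.** *Let $\gamma\in(0,1)$, and suppose that Assumption 2.1 holds with $q=\log(2pn/\gamma)$. Put*
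$$\eta=Kq^{7/2}(\log n)^2\,\frac{\omega_n(\beta)\,\omega_n(\lambda)}{s_n}.$$
*Then (4) holds whenever $\eta\le c$. If the assumption holds with $q=\log(2pn^2)$, then*
$$\rho_n\le CK\log^{7/2}(pn)\,(\log n)^2\,\frac{\omega_n(\beta)\,\omega_n(\lambda)}{s_n}.\tag{6}$$
*Here $C$ and $c$ depend only on $\beta$ and $\lambda$.*

**Remark 2.1.** Suppose that the assumption holds for all $q\ge2$ with $K=O(q^\nu)$, where $\nu\ge0$, and with $\lambda=\beta\in(3/4,1)$. Let $\min_j\sigma_j$ be bounded away from zero. Then $\rho_n\to0$ when $\log p=O(n^b)$ with $0<b<(2\beta-3/2)/(\nu+7/2)$. Taking $\gamma=n^{-1}e^{-n^b}$ also gives $P(T_X>t)/P(T_Y>t)\to1$, uniformly over all $t$ with $P(T_Y>t)\ge e^{-n^b}$.

Under weak dependence no second order condition is needed.

**Corollary 2.2.** *(a) With $q=\log(2pn^2)$,*
$$\rho_n\le Cq^3(\log n)^2\max_j\frac1{\sigma_j}\Big(\frac1n\sum_{m=0}^{n-1}\Theta_{m,j,q}^2\Big)^{1/2}.$$

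*(b) Suppose that $\min_j\sigma_j^2\ge c_1>0$ and $\max_{i,j}E\exp(|x_{ij}|/\mathfrak D_n)\le C_1$. For an integer $M\ge1$, $q\ge2$, $\gamma\in(0,1)$ and $l=\log(2pn/\gamma)$,*
$$\rho_n\le C\Big\{\frac{\mathfrak D_nMl^{7/2}\log^2n}{\sqrt n}+\gamma+(\log2p)^{\frac q{2+2q}}\Big(\sum_{j=1}^p\Theta_{M,j,q}^q\Big)^{\frac1{1+q}}\Big\},$$
*where $C$ depends only on $c_1$, $C_1$ and $q$.*

**Remark 2.2.** Part (a) gives the powers of $n$ in [11] without stationarity. Part (b) has the form of [20, Theorem 2.1] under its exponential moment condition. The leading term there is $n^{-1/8}M^{1/2}l^{7/8}$. For $\mathfrak D_n\asymp1$, ours is its fourth power multiplied by $M^{-1}\log^2n$. If also $\Theta_{m,j,q}$ decays geometrically, uniformly in $j$, and $\log p=O(n^b)$ with $b>0$, we get $n^{-(1-9b)/2}\log^2n$ in place of their $n^{-(1-11b)/8}$.

### 2.3. Examples

Below, $|a_{ijk}|\le C(1+k)^{-\beta}$ with $\beta>1/2$, and $\varrho\in(0,1)$ and $\nu\ge0$ are fixed. Dependence across coordinates is unrestricted, and constants may depend on the model parameters.

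**Example 2.1 (Fractionally integrated nonlinear noise).** Let $x_{ij}=\sum_{k\ge0}a_{ijk}e_{i-k,j}$, where $\{e_i\}$ is centered, has the form (1), and satisfies $\|\Delta_{i-k}e_{ij}\|_q\le Cq^\nu\varrho^k$ for all $q\ge2$. For $a<b$, the variable $\Delta_a\Delta_be_{tj}$ vanishes when $t<b$. Otherwise
$$\|\Delta_a\Delta_be_{tj}\|_q\le2\|\Delta_ae_{tj}\|_q\le Cq^\nu\varrho^{t-b}\varrho^{b-a}.$$
Summing over $t$ verifies Assumption 2.1 with $\lambda=2$ and $K=Cq^\nu$. If $\beta<1$ and $s_n$ has the usual long memory order $n^{3/2-\beta}$, then (6) is $n^{-1/2}$ times a power of $\log(pn)$.

**Example 2.2 (Nonlinear autoregression with long memory input).** Let the innovations be centered vectors with $\|\epsilon_{0j}\|_q\le Cq^\nu$ for all $q\ge2$. Consider the causal solution of
$$z_{ij}=H_{ij}(z_{i-1,j})+\sum_{k\ge0}a_{ijk}\epsilon_{i-k,j},$$
where $H_{ij}(0)=0$, $|H_{ij}'|\le\varrho$ and $|H_{ij}''|\le C$. Such a map $H$ satisfies
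$$|\Delta_bH(z)|\le\varrho|\Delta_bz|,\qquad|\Delta_a\Delta_bH(z)|\le\varrho|\Delta_a\Delta_bz|+C|\Delta_az||\Delta_bz|.$$
Iteration and Hölder's inequality give
$$\|\Delta_bz_{ij}\|_q\le Cq^\nu(1+i-b)^{-\beta},\qquad\|\Delta_a\Delta_bz_{ij}\|_q\le Cq^{2\nu}(1+i-b)^{-\beta}(1+i-a)^{-\beta}.$$
So the centered series satisfies Assumption 2.1 with $\lambda=\beta$ and $K$ a constant times a power of $q$. By the product rule for differences, so does the vector of centered products $z_{ij}z_{ij'}$. When the corresponding $\sigma_j$ are bounded away from zero, the rates in the table of Section 1 apply to both sample means and sample second moments.

## 3. Optimality of the rate

For $\beta<1$, Assumption 2.1 forces $s_n\le CKn^{3/2-\beta}$; see the proof of Corollary 2.1. The next result shows that (6) has the right power of $n$ over this whole range of variances.

**Theorem 3.1.** *Let $1/2<\beta<1$, $\lambda>1/2$, $n\ge4$ and $0<s\le n^{3/2-\beta}$. There is a stationary bivariate series of the form (1), depending on $n$ and $s$, that satisfies Assumption 2.1 for all $q\ge2$ with $K=Cq$, has $s/2\le s_n\le2s$, and obeys*
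$$\rho_n\ge c\min\{1,\ n^{1-\beta+(1-\lambda)_+}/s\}.$$
*The constants depend only on $\beta$ and $\lambda$.*

For $s=\sqrt n$ and $\lambda=\beta$, the approximation therefore fails to hold uniformly over the class once $\beta\le3/4$. This agrees with the classical boundary for noncentral limits of quadratic functionals [15].

## Appendix

We use two standard inequalities. For scalar martingale differences $d_i$, in either direction of time, and $q\ge2$, Rio [14] gives
$$\Big\|\sum_id_i\Big\|_q^2\le(q-1)\sum_i\|d_i\|_q^2.\tag{7}$$
For independent centered vectors $U_i\in\mathbb R^p$, Nemirovski's inequality [9] gives
$$E\Big|\sum_iU_i\Big|_\infty^2\le C\log(2p)\sum_iE|U_i|_\infty^2.\tag{8}$$
The standard normal density and distribution function are $\varphi$ and $\Phi$.

### A.1. Proof of Proposition 2.1

For $|\tau|\le1/10$, put $b=e^{-3\tau}\in[1/2,3/2]$. Let $\mathcal V_\tau$ consist of the smooth convex functions $V$ that have bounded derivatives of every positive order and satisfy $|\nabla V|_1\le1$ and
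$$(e^{-bV}\nabla^2V)(x+u)\preceq e^{(4-|b-1|)|u|_\infty}(e^{-bV}\nabla^2V)(x).\tag{9}$$
This class is invariant under translations and addition of constants. It contains $V$ whenever $e^{-V}$ is $1$-regular. Since $V$ is $1$-Lipschitz for $|\cdot|_\infty$, we have $\mathcal V_\tau\subset\mathcal V_{\tau'}$ when $\tau'$ lies between $0$ and $\tau$.

Every $V\in\mathcal V_0$ satisfies
$$\begin{gathered}\nabla^2V(x+u)\preceq e^{5|u|_\infty}\nabla^2V(x),\\ |\nabla^3V[z,z,u]|\le5|u|_\infty\nabla^2V[z,z],\qquad\nabla^2V[u,u]\le10|u|_\infty^2.\end{gathered}\tag{10}$$
The first bound follows from (9), and the second by differentiating the first. For the third, take $|u|_\infty=1$ and note that $2\ge\int_0^\infty\nabla^2V(x+tu)[u,u]\,dt\ge\nabla^2V(x)[u,u]/5$.

For a centered vector $U$ that is bounded or Gaussian, and for $Z_S\sim N(0,S)$, define
$$\Lambda_UV(x)=-\log Ee^{-V(x+U)},\qquad T_{\tau,S}V(x)=-b^{-1}\log Ee^{-bV(x+e^\tau Z_S)}.$$
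Both operators preserve order, and $T_{\tau,S}T_{\tau,S'}=T_{\tau,S+S'}$.

**Lemma A.1.** *The operator $T_{\tau,S}$ maps $\mathcal V_\tau$ into itself.*

*Proof.* The gradient of $T_{\tau,S}V$ is a weighted average of gradients of $V$. Its higher derivatives are polynomials in weighted averages of products of derivatives of $V$, so they are bounded. It remains to prove convexity and (9).

Let $\mathbb B_t$ be a Brownian motion with covariance $\Gamma=e^{2\tau}S$ per unit time. Put
$$h_t(x)=Ee^{-bV(x+\mathbb B_1-\mathbb B_t)},\qquad H_t=-\nabla^2\log h_t,$$
and evaluate these functions along $x+\mathbb B_t$. Then $h_t$, $\nabla h_t$ and $\nabla^2h_t$ are martingales, and $h_tH_t=\nabla h_t\nabla h_t^\top/h_t-\nabla^2h_t$. By Itô's formula, $h_tH_t$ has drift $h_tH_t\Gamma H_t$. There are no integrability problems, because the spatial derivatives of $\log h_t$ are bounded.

For a bounded progressively measurable process $\alpha$, let $z_t=z+\int_0^t\Gamma\alpha_s\,ds$. The drift of $h_tH_t[z_t,z_t]$ is
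$$h_t\big\{\Gamma[\alpha_t+H_tz_t,\alpha_t+H_tz_t]-\Gamma[\alpha_t,\alpha_t]\big\}.$$
The first term is nonnegative. It vanishes for $\alpha_t=-H_tz_t$, which is bounded because $z_t$ then solves a linear equation with bounded coefficients. Hence
$$(h_0H_0)(x)[z,z]=\min_\alpha E\Big\{(h_1H_1)(x+\mathbb B_1)[z_1,z_1]+h_1(x+\mathbb B_1)\int_0^1\Gamma[\alpha_t,\alpha_t]\,dt\Big\}.$$
The right side is nonnegative, and the set of controls does not depend on $x$. Replacing $x$ by $x+u$ multiplies each of the two terms by at most $e^{(4-|b-1|)|u|_\infty}$. This proves both claims. ∎

For $0\le\tau\le1/10$, call $U$ with covariance $S$ *$\tau$-close* if
$$\Lambda_UV\le T_{\tau,S}V\quad(V\in\mathcal V_\tau),\qquad\Lambda_UV\ge T_{-\tau,S}V\quad(V\in\mathcal V_{-\tau}).$$
Every assertion of closeness below is made under the proviso that its parameter is at most $1/10$.

Gaussian vectors are $0$-close. Sums of independent $\tau$-close vectors are $\tau$-close. Indeed, Lemma A.1 gives
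$$\Lambda_{U+U'}V=\Lambda_U\Lambda_{U'}V\le\Lambda_UT_{\tau,S'}V\le T_{\tau,S+S'}V,$$
and the lower bound is proved in the same way.

By invariance, it suffices to check closeness at $x=0$ for functions with $V(0)=0$. For such $V\in\mathcal V_0$ and a covariance $S$, we use the notation
$$h=e^{-V},\quad w=\nabla V(0),\quad H=\nabla^2V(0),\quad v=S[w,w],$$
$$\Lambda(U)=\Lambda_UV(0),\qquad\psi(z)=z_++\min(1,v).$$

**Lemma A.2.** *A $\tau$-close vector is $\tau'$-close for $\tau'\ge\tau$. Moreover, suppose that $U$ and $U'$ have the same covariance $S$ and that*
$$|\Lambda(U)-\Lambda(U')|\le\kappa\{\psi(\Lambda(U))+\psi(\Lambda(U'))\}\tag{11}$$
*for all $V\in\mathcal V_0$ with $V(0)=0$. If $U'$ is $\tau$-close, then $U$ is $(\tau+C\kappa)$-close.*

*Proof.* We first show that $\phi(\tau)=T_{\tau,S}V(0)$ satisfies
$$\phi'(\tau)\ge c_0\psi(\phi(\tau)),\qquad|\tau|\le1/10,\tag{12}$$
for an absolute constant $c_0\in(0,1]$.

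Put $W(g)=bV(e^\tau S^{1/2}g)$. Let $\nu$ be the probability measure with density $e^{b\phi-W}$ with respect to the standard Gaussian measure. Its relative entropy is $\mathcal H=b\phi-E_\nu W$, and its mean $m$ satisfies $|m|^2\le2\mathcal H$ by the entropy inequality. With $J=E_\nu[g\cdot\nabla W]$, differentiation gives $b\phi'=3\mathcal H+J$.

Convexity and $W(0)=0$ give $J\ge E_\nu W=b\phi-\mathcal H$. Monotonicity of $\nabla W$ gives $E_\nu[(g-m)\cdot\nabla W]\ge0$, and integration by parts gives $E_\nu\nabla W=-m$. So we also have $J\ge-|m|^2\ge-2\mathcal H$. Together these yield
$$\phi'\ge\mathcal H/b+\phi_+.$$

Let $\sigma=\min(1,\sqrt v)$. If $v=0$ or $\phi\ge\sigma/4$, then (12) follows. Otherwise consider the set $\{w\cdot S^{1/2}g\ge\sqrt v\}$, which has Gaussian measure $\Phi(-1)$. On this set $W\ge b\sigma/2$ by convexity, so the density of $\nu$ is at most $e^{-b\sigma/4}$. Pinsker's inequality gives $\mathcal H\ge c\sigma^2$. This proves (12).

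The first assertion follows because $\phi$ is nondecreasing and the classes are nested. For the second, we may assume $\kappa\le1/2$. As $\psi$ is nondecreasing and $1$-Lipschitz, (11) implies
$$|\Lambda(U)-\Lambda(U')|\le4\kappa\,\psi(\min\{\Lambda(U),\Lambda(U')\}).$$
Let $\tau'=\tau+4\kappa/c_0$. For $V\in\mathcal V_{\tau'}$, (12) gives
$$\Lambda(U)\le\phi(\tau)+4\kappa\psi(\phi(\tau))\le\phi(\tau').$$
For $V\in\mathcal V_{-\tau'}$, the inequality $\Lambda(U)<\phi(-\tau')$ would imply
$$\Lambda(U')<\phi(-\tau')+4\kappa\psi(\phi(-\tau'))\le\phi(-\tau),$$
contrary to the $\tau$-closeness of $U'$. ∎

**Lemma A.3.** *A centered vector $U$ with $|U|_\infty\le\delta$ is $C\delta$-close.*

*Proof.* We may assume that $\delta$ is smaller than an absolute constant. Put $m=|x|_\infty$ and $Q(x)=H[x,x]+(w\cdot x)^2$. By (10), the function $a(t)=V(tx)$ satisfies, on $[0,1]$,
$$|a'|\le m,\quad a''\le e^{5m}Q(x),\quad|a'''|\le5ma'',\quad(a')^2\le(2+4me^{5m})Q(x).$$
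The last bound uses $0\le a'-w\cdot x\le\min\{2m,e^{5m}H[x,x]\}$. Taylor's formula for $e^{-a}$ now gives
$$\big|h(x)-1+w\cdot x-\tfrac12\{(w\cdot x)^2-H[x,x]\}\big|\le Cme^{7m}Q(x).\tag{13}$$

Let $S=\operatorname{cov}U$ and $v_H=\operatorname{tr}(HS)$, so that $v+v_H\le11\delta^2$. Let $U'=(U_1+U_2)/\sqrt2$, where $U_1,U_2$ are independent copies of $U$. By (13), both $\Lambda(U)$ and $\Lambda(U')$ equal
$$\tfrac12(v_H-v)+O(\delta(v+v_H)).$$
In particular $\psi(\Lambda(U))\ge\Lambda(U)+v\ge(v+v_H)/4$, and (11) holds with $\kappa=C\delta$. Consequently, if $U/\sqrt2$ is $\tau$-close, then $U$ is $(\tau+C\delta)$-close.

The same calculation applies with $Z_S$ in place of $U'$, by Cauchy–Schwarz and $\|Q(Z_S)\|_2\le\sqrt3\,EQ(Z_S)$. The constant may now depend on $p$. Thus $2^{-k/2}U$ is $C_p2^{-k/2}\delta$-close, and hence $\delta$-close, for all large $k$. Applying the preceding paragraph $k$ times shows that $U$ is close with parameter $\delta+C\delta\sum_{i\ge0}2^{-i/2}$, which does not depend on $p$. ∎

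The next lemma handles the dependence. It places no restriction on the size of $A'$ and $A''$.

**Lemma A.4.** *Let $\xi',\xi''$ be independent, and let $A'=A'(\xi')$ and $A''=A''(\xi'')$ be bounded and centered. Let $D=D(\xi',\xi'')$ satisfy $|D|_\infty\le\delta$ and $E[D\mid\xi']=E[D\mid\xi'']=0$. If $A'$, $A''$ and $D$ are $\tau$-close, then $A'+A''+D$ is $(\tau+C\delta)$-close.*

*Proof.* We may assume $\delta\le1/8$. Put $A=A'+A''$, and form $\tilde A=\tilde A'+\tilde A''$ from an independent copy of $(\xi',\xi'')$. The vectors $U=A+D$ and $U'=\tilde A+D$ have the same covariance, and $U'$ is $\tau$-close. So it suffices to prove (11) with $\kappa=C\delta$.

The Lipschitz property gives $|\Lambda(U)-\Lambda(U')|\le2\delta$. We may therefore assume that $v$, $\Lambda(U)$ and $\Lambda(U')$ are all at most $1$. Define
$$B(x)=V(x)-w\cdot x\ge0,\qquad r(x)=\min\{1,B(x)\}+\cosh(w\cdot x)-1,$$
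and write $g_u(x)=u\cdot\nabla h(x)$.

*Step 1.* If $\sum_ic_i=0$, $\sum_ic_iz_i=0$ and $\sum_i|c_i|\le6$, then
$$\Big|\sum_ic_ig_u(z_i)\Big|\le C|u|_\infty\sum_ir(z_i).\tag{14}$$
To see this, take $|u|_\infty=1$. We always have $|g_u(x)|\le e^{-w\cdot x}\le2(1+r(x))$, which settles the case where some $r(z_i)\ge1$.

If $r(x)<1$, then $B(x)\le r(x)$ and $(w\cdot x)^2\le2r(x)$, so $h(x)=1-w\cdot x+O(r(x))$. By (10),
$$|u\cdot\nabla B(x)-H[x,u]|=\Big|\int_0^1(1-t)\nabla^3V(tx)[x,x,u]\,dt\Big|\le5B(x).$$
Also $0\le B(x+tu)\le B(x)+t\,u\cdot\nabla B(x)+5t^2$ for all $t$, so $|u\cdot\nabla B(x)|^2\le20B(x)$. It follows that
$$-g_u(x)=(1-w\cdot x)(w\cdot u)+H[x,u]+O(r(x)).$$
The main term is affine in $x$ and cancels in (14).

*Step 2.* Since $Eh(A)=Eh(\tilde A)$,
$$Eh(U)-Eh(U')=\int_0^1E\{g_D(A+sD)-g_D(\tilde A+sD)\}\,ds.$$
By the conditional centering of $D$, the variable
$$2g_D(\tilde A)-g_D(A'+\tilde A'')-g_D(\tilde A'+A'')$$
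has mean zero. Add it to the integrand. The resulting five points and coefficients satisfy the hypotheses of (14). On a segment, $r$ is at most the sum of its values at the endpoints. Hence
$$|Eh(U)-Eh(U')|\le C\delta\{Er(A)+Er(U)+Er(U')\}.\tag{15}$$

*Step 3.* We have $Er(A)\le4Er(U')$. For the hyperbolic cosine this is Jensen's inequality. For the other term, note that $|B(x+D)-B(x)|\le1/4$. If $B(x)\le1/2$, the truncation at $1$ is inactive and Jensen's inequality applies. If $B(x)>1/2$, then $B(x+D)\ge1/4$.

The vector $A$ is $\tau$-close. Testing with the linear functions $\pm w\cdot x$ gives $Ee^{\pm w\cdot A}\le e^{v}$. For $|a|\le1$ we have $\cosh(z+a)-1\le C(\cosh z-1+a^2)$. Thus, for $W\in\{U,U'\}$,
$$E\cosh(w\cdot W)-1\le Cv,\qquad Ee^{-w\cdot W}\le1+Cv,$$
where the second bound follows from the first because $W$ is centered. Therefore
$$E\big[e^{-w\cdot W}(1-e^{-B(W)})\big]=Ee^{-w\cdot W}-e^{-\Lambda(W)}\le Cv+\Lambda(W).$$
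Separating the cases $z\le1$ and $z>1$ shows that
$$\min(1,B)\le C\{e^{-z}(1-e^{-B})+\cosh z-1\}.$$
Hence $Er(W)\le C\psi(\Lambda(W))$. Finally $Eh(U),Eh(U')\ge e^{-1}$, so (15) implies (11). ∎

*Proof of Proposition 2.1.* Replacing $F$ by $tF$ and $V$ by $V(\cdot/t)$, we may take $t=1$. By Lemma A.3, every $D_I$ is $C\delta$-close. By (2), Lemma A.4 and induction, $F_I$ is $C(k+1)\delta$-close at a node of height $k$. At the root this is (3). ∎

### A.2. Gaussian rectangle probabilities and proof of Proposition 2.2

Let $Z$ be centered Gaussian with unit variances, and let $l\ge\max(2,\log p)$. Put $G(y)=P(Z\not\le y)$ and $G^*=G+e^{-l}$.

**Lemma A.5.** *If $|y'-y|_\infty\le10l^{-1/2}$ and $|\tau|\le1/l$, then*
$$|G(e^\tau y')-G(y)|\le C\{l^{1/2}|y'-y|_\infty+l|\tau|\}G^*(y),\tag{16}$$
$$|G(e^\tau y')-G(e^\tau y)-G(y')+G(y)|\le Cl^{3/2}|\tau|\,|y'-y|_\infty G^*(y).\tag{17}$$

*Proof.* The marginals have no atoms, so $G(y)$ is continuous in the correlation matrix $(\rho_{jk})$. We may therefore take this matrix nonsingular. It is enough to prove, for all $y$,
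$$|\nabla G|_1\le Cl^{1/2}G^*,\qquad|y\cdot\nabla G|\le ClG^*,\qquad|\nabla(y\cdot\nabla G)|_1\le Cl^{3/2}G^*.\tag{18}$$
Indeed, the first two bounds show that $\log G^*$ varies by at most a constant over the points $e^sz$ with $|s|\le|\tau|$ and $z$ on the segment $[y,y']$. Integration then gives (16) and (17).

Write $Z_j=a_j\cdot g$, where $g$ has the standard Gaussian law $\mu$ and the $a_j$ are linearly independent unit vectors. Let $\mathcal K=\{x:a_j\cdot x\le y_j\text{ for all }j\}$. For a set $J$ of one or two indices, put $P_J=P(Z\le y\mid Z_J=y_J)$ and
$$\mathcal S_J=\Big\{x+\sum_{j\in J}t_ja_j:\ x\in\mathcal K,\ a_j\cdot x=y_j\text{ and }t_j>0\text{ for }j\in J\Big\}.$$
The nearest point of $\mathcal K$ to the displayed point is $x$. By linear independence, the sets $\mathcal S_J$ are disjoint subsets of $\mathcal K^c$. Thus $\sum_J\mu(\mathcal S_J)\le G(y)$.

*Single faces.* Let $f_j=-\partial_jG=\varphi(y_j)P_j$. Since $\mu(\mathcal S_j)=\Phi(-y_j)P_j$, we have $f_j\le C(1+|y_j|)\mu(\mathcal S_j)$. When $|y_j|>4\sqrt l$, use instead $(1+|y_j|)f_j\le Ce^{-4l}$. Summation gives the first two bounds in (18).

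For the third, let $\dot f_j=y\cdot\nabla f_j$. As $\partial_j(y\cdot\nabla G)=-f_j-\dot f_j$, it suffices to bound $\sum_j(-\dot f_j)_+$ and $\sum_j\dot f_j$ from above.

*Negative parts.* We have $P_j(ty)=\mu'(tL)$ for a closed convex set $L\subset a_j^\perp$, where $\mu'$ is the standard Gaussian measure on $a_j^\perp$. The Gaussian barycenter $m$ of $L$ belongs to $L$, and $|m|^2\le2\log(1/P_j)$. For $t\ge1$ we have $tL\supset L+(t-1)m$. So the derivative of $\mu'(tL)$ at $t=1$ is at least $-|m|^2P_j$. It follows that
$$\dot f_j\ge-f_j\{y_j^2+2\log(1/P_j)\}\ge-2f_j\log(1/f_j).$$
Separating the indices with $f_j<e^{-4l}$ gives $\sum_j(-\dot f_j)_+\le Cl^{3/2}G^*$.

*The signed sum.* For $k\ne j$, let $z$ be the point in the span of $a_j,a_k$ with $a_j\cdot z=y_j$ and $a_k\cdot z=y_k$. With $r=|z|$ and $\rho=\rho_{jk}$,
$$f_{jk}:=\partial_kf_j=\frac{e^{-r^2/2}P_{jk}}{2\pi\sqrt{1-\rho^2}}.$$
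Since $P_j$ depends on $y$ only through the differences $y_k-\rho_{jk}y_j$,
$$\sum_j\dot f_j=-\sum_jy_j^2f_j+\sum_{j<k}(1-\rho_{jk})(y_j+y_k)f_{jk}.$$
The planar section of $\mathcal S_{jk}$ is a sector with apex $z$ and angle $\arccos\rho\ge\sqrt{2(1-\rho)}$. Polar coordinates at $z$ give
$$\mu(\mathcal S_{jk})\ge\frac{\arccos\rho}{2\pi}P_{jk}\int_0^\infty ue^{-(r+u)^2/2}\,du\ge c\,\frac{\sqrt{1-\rho}\,e^{-r^2/2}P_{jk}}{(1+r)^2}.$$
As $|y_j+y_k|\le r\sqrt{2(1+\rho)}$, we obtain
$$(1-\rho)|y_j+y_k|f_{jk}\le Cr\sqrt{1-\rho}\,e^{-r^2/2}P_{jk}\le C(1+r)^3\mu(\mathcal S_{jk}).$$
Use the last expression when $r\le4\sqrt l$. Otherwise the middle expression is at most $Ce^{-4l}$. Summing over pairs gives $\sum_j\dot f_j\le Cl^{3/2}G^*$. ∎

*Proof of Proposition 2.2.* We proceed in three steps.

*Step 1: decomposition.* Define
$$\pi_t(x)=\Big(1+\sum_je^{t(x_j-y_j)}\Big)^{-1}.$$
Let $E_0,\dots,E_p$ be independent standard exponential variables and put $\zeta_j=\log(E_j/E_0)$. Conditioning on $E_0$ and using a union bound, we have
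$$\pi_t(x)=P(x\le y+\zeta/t),\qquad P(|\zeta|_\infty>4l)\le2e^{-3l}.\tag{19}$$

Set $t_m=2^ml^{3/2}$ and $\tau_m=3C_0t_m\delta d$. Let $m_*$ be the largest integer with $\tau_{m_*}\le1/(10l)$. For $c$ small we have $m_*\ge0$, and $1/t_{m_*}\le C\delta dl$. Since $1=\operatorname{var}F_1\le2N\delta^2$, we also have $m_*\le C\log N$. Now write
$$1-\pi_{t_{m_*}}=(1-\pi_{t_0})+\sum_{m=1}^{m_*}\big\{\pi_{t_{m-1}}(1-\pi_{t_m})-\pi_{t_m}(1-\pi_{t_{m-1}})\big\}.\tag{20}$$

The Hessian of $-\log\pi_t$ in direction $z$ equals $t^2\min_a\sum_{j=0}^p\varpi_j(z_j-a)^2$, where $z_0=0$ and the $\varpi_j$ are the logistic probabilities. A translation by $u$ changes each $\varpi_j$ by a factor of at most $e^{2t|u|_\infty}$. Moreover $1-\pi_t=\sum_je^{t(x_j-y_j)}\pi_t$.

Let $f$ be $1-\pi_{t_0}$ if $m=0$, and either of the two products with index $m$ in (20) if $m\ge1$. By the preceding paragraph, $f$ is a sum of $p$ functions that are $3t_m$-regular and take values in $[0,1]$.

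*Step 2: one scale.* Put $\tau=\tau_m$. For any such summand $h$, (3) gives
$$\{Eh(e^\tau Z)\}^{e^{3\tau}}\le Eh(F)\le\{Eh(e^{-\tau}Z)\}^{e^{-3\tau}}.$$
For $a\in[0,1]$, separating the case $a<e^{-8l}$ shows that $|a^{e^{\pm3\tau}}-a|\le C\tau la+e^{-4l}$. Hence
$$(1-C\tau l)Ef(e^\tau Z)-e^{-3l}\le Ef(F)\le(1+C\tau l)Ef(e^{-\tau}Z)+e^{-3l}.\tag{21}$$

Suppose that $m\ge1$ and $f=\pi_s(1-\pi_t)$. With $\zeta'$ an independent copy of $\zeta$, let $y'=y+\zeta/s$, and let $y''$ be the coordinatewise minimum of $y'$ and $y+\zeta'/t$. Then
$$Ef(e^{\pm\tau}Z)=E\{G(e^{\mp\tau}y'')-G(e^{\mp\tau}y')\}.$$
Outside an event of probability at most $4e^{-3l}$, both $y'$ and $y''$ are within $8l/t_m\le4l^{-1/2}$ of $y$. Lemma A.5 therefore gives
$$Ef(Z)\le Cl^{3/2}t_m^{-1}G^*(y)+Ce^{-3l},$$
$$|Ef(e^{\pm\tau}Z)-Ef(Z)|\le C\tau l^{5/2}t_m^{-1}G^*(y)+Ce^{-3l}.$$
Together with (21), these imply
$$|Ef(F)-Ef(Z)|\le C\delta d\,l^{5/2}G^*(y)+Ce^{-3l}.\tag{22}$$
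For $m=0$ we have $Ef(e^{\pm\tau}Z)=EG(e^{\mp\tau}(y+\zeta/t_0))$. Then (16) and (21) bound the error by $C\tau_0lG^*(y)+Ce^{-3l}$, which is again (22).

*Step 3: removing the smoothing.* Summing (22) in (20) gives, for every $y$,
$$|E\pi_{t_{m_*}}(F)-E\pi_{t_{m_*}}(Z)|\le C\eta G(y)+Ce^{-l}.\tag{23}$$
Let $a=4l/t_{m_*}$, so that $a\le4l^{-1/2}$ and $a\sqrt l\le C\eta$. By (19), any random vector $U$ satisfies
$$P(U\not\le y+a\mathbf 1)-2e^{-3l}\le1-E\pi_{t_{m_*}}(U)\le P(U\not\le y-a\mathbf 1)+2e^{-3l}.$$
Apply this and (23) with $y\pm a\mathbf 1$ in place of $y$. By (16), $|G(y\pm2a\mathbf 1)-G(y)|\le C\eta G^*(y)$, and the proposition follows. ∎

### A.3. Proofs of the main results in Section 2.2

*Proof of Theorem 2.1.* Replace $F$ by $(F,-F)$, which leaves $\chi=\chi_{N,q}$ unchanged. It then suffices to treat the events $\{F\not\le y\}$, since general rectangles follow by monotone limits. Apply the construction of Section 2.1 with $\xi_1=(\epsilon_a)_{a\le k_0}$ and $\xi_i=\epsilon_{k_0+i-1}$ for $2\le i\le N$. Reindex the $R_k$ accordingly.

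*Step 1: moments.* At a leaf, $D_{\{k\}}=E[R_k\mid\xi_k]$. At an internal node, with $k=\max I'$,
$$D_I=E[R_k\mid\xi_I]-E[R_k\mid\xi_{I'}].$$
Each $k$ occurs at most twice, so $\sum_IE|D_I|_\infty^q\le(4\chi)^q$. In particular $1=\operatorname{var}F_1\le32N\chi^2$. With $u=4\chi\gamma^{-1/q}$,
$$\sum_IE\big[|D_I|_\infty^2\,1\{|D_I|_\infty>u\}\big]\le\gamma u^2.$$

*Step 2: truncation.* Let $\Pi_IW=W-EW$ at a leaf. At an internal node, let
$$\Pi_IW=W-E[W\mid\xi_{I'}]-E[W\mid\xi_{I''}]+EW.$$
Put $\hat D_I=\Pi_I(D_I1\{|D_I|_\infty\le u\})$ and $\hat F=\sum_I\hat D_I$. The $\hat D_I$ are centered functions of $\xi_I$ that satisfy (2), so they are the tree components of $\hat F$. Since $\Pi_ID_I=D_I$,
$$|\hat D_I|_\infty\le4u,\qquad\sum_IE|D_I-\hat D_I|_\infty^2\le16\gamma u^2.$$
Applying (8) on each level gives $E|F-\hat F|_\infty^2\le Cdl\gamma u^2$. Orthogonality gives $\operatorname{var}(F_j-\hat F_j)\le16u^2$.

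Let $(Z,\hat Z)$ be centered Gaussian with the covariance of $(F,\hat F)$, and put $a=8udl$. Markov's inequality and the Gaussian tail bound yield
$$P(|F-\hat F|_\infty>a)+P(|Z-\hat Z|_\infty>a)\le C\gamma.\tag{24}$$

*Step 3: comparison.* For $c$ small, the coordinates of $\hat F$ have standard deviations in $[1/2,2]$. After standardization, Proposition 2.2 applies to $\hat F$ with $\delta=8u$. Let $\hat G(y)=P(\hat Z\not\le y)$. Since $a\sqrt l\le C\eta$, (16) gives
$$|\hat G(y\pm a\mathbf 1)-\hat G(y)|\le C\eta\hat G(y)+C\gamma.$$
By (24), both $P(F\not\le y)$ and $P(Z\not\le y)$ are therefore within $C\eta\hat G(y)+C\gamma$ of $\hat G(y)$. For $c$ small this also gives $\hat G(y)\le2P(Z\not\le y)+C\gamma$, and (4) follows.

For (5), we may assume $\chi<1$ and take $\gamma=\chi^{q/(q+1)}$. The lower bound on $\chi$ in Step 1 gives $l\le C\log(pN)$. If $\eta>c$, then (5) is trivial. Otherwise it follows from (4). ∎

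*Proof of Corollary 2.1.* Constants may depend on $\beta$ and $\lambda$. Fix $j$ and write $S=\sum_{i=1}^nx_{ij}$. Define
$$S_{b,b}=E[\Delta_bS\mid\epsilon_b],\qquad S_{a,b}=E[\Delta_a\Delta_bS\mid\epsilon_a,\dots,\epsilon_b]\quad(a<b).$$
By telescoping, the sum of the $S_{a,b}$ over all $[a,b]$ contained in a given interval is the conditional expectation of $S$ given the innovations in that interval. Martingale convergence then gives, for $k>k_0$,
$$\sqrt n\,\sigma_jR_{kj}=\sum_{b=k}^n\sum_{a\le k}S_{a,b}.$$
For fixed $b$, the terms are reverse martingale differences in $a$. The inner sums are martingale differences in $b$. Let $B_b=\sum_{i=\max(1,b)}^n(1+i-b)^{-\beta}$. Two applications of (7), together with Assumption 2.1, give
$$s_n^2\|R_{kj}\|_q^2\le Cq^2K^2\sum_{b=k}^nB_b^2(1+b-k)^{1-2\lambda}.\tag{25}$$

We have $B_b\le\omega_n(\beta)$ for all $b$, and $B_b\le n(2-b)^{-\beta}$ for $b\le0$. Since $\omega_n(\beta)\ge n^{1-\beta}$, it follows that $\sum_bB_b^2\le Cn\omega_n(\beta)^2$. Splitting at $b-k=n$ bounds the sum in (25) by
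$$C\omega_n(\beta)^2\Big(\sum_{r=1}^nr^{1-2\lambda}+n^{2-2\lambda}\Big)\le C\omega_n(\beta)^2\omega_n(\lambda)^2,$$
where we used $r^{1-\lambda}\le\omega_n(\lambda)$ for $r\le n$.

Choose $N=n+\lceil n^{2/(2\beta-1)}\rceil$. Revealing the innovations with $a\le k_0$ in decreasing order and using (7), we get
$$s_n^2\|R_{k_0,j}\|_q^2\le qK^2\sum_{a\le k_0}B_a^2\le CqK^2n^2(N-n)^{1-2\beta}\le CqK^2.$$
Thus $\chi_{N,q}\le C(pN)^{1/q}qK\omega_n(\beta)\omega_n(\lambda)/s_n$. As $\log N\le C\log n$ and $(pN/\gamma)^{1/q}\le C$, Theorem 2.1 gives the first assertion.

Finally, (7) gives $s_n^2\le K^2\sum_bB_b^2\le CK^2n\omega_n(\beta)^2$, so $\eta\ge cn^{-1/2}$. Taking $\gamma=1/n$ proves (6). ∎

*Proof of Corollary 2.2.* Take $N=n$ in both parts.

(a) We may assume that every $\Theta_{0,j,q}$ is finite. The terms with $i<k$ do not contribute to $R_k$. With $S=\sum_{i=k}^nx_{ij}$, conditional Jensen's inequality and (7) give
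$$\begin{aligned}n\sigma_j^2\|R_{kj}\|_q^2&\le4\big\|S-E[S\mid\epsilon_a,\,a>k]\big\|_q^2\\&\le4q\sum_{m\ge0}(\Theta_{m,j,q}-\Theta_{m+n,j,q})^2\le4q\sum_{m=0}^{n-1}\Theta_{m,j,q}^2.\end{aligned}$$
The last step uses $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$. Now apply (4) with $\gamma=1/n$. The term $1/n$ is absorbed because $\chi_{n,q}\ge cn^{-1/2}$.

(b) As in [20], let $X^{(M)}$ be the normalized sum of the vectors $E[x_i\mid\epsilon_{i-M},\dots,\epsilon_i]$. Decomposing the remainder by lags and applying (7) at each lag gives
$$\|X_j-X_j^{(M)}\|_q\le\sqrt q\,\Theta_{M,j,q}.$$
We may assume that the asserted bound is small, so that $\operatorname{var}X_j^{(M)}\ge c_1/2$.

Only the terms with $k\le i\le k+M$ contribute to the vector $R_k$ formed from $X^{(M)}$, and $\|x_{ij}\|_l\le C\mathfrak D_nl$. Theorem 2.1 with moment order $l$ therefore bounds the distance for $X^{(M)}$ by the first two asserted terms.

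Let $(Y,Y^{(M)})$ be centered Gaussian with the covariance of $(X,X^{(M)})$. Then $\|Y_j-Y_j^{(M)}\|_q\le C\Theta_{M,j,q}$. By Markov's inequality and (16), returning to $X$ and $Y$ costs at most
$$Ca\sqrt{\log2p}+Ca^{-q}\sum_j\Theta_{M,j,q}^q$$
for any $a>0$. Optimizing over $a$ gives the third term. ∎

### A.4. Proof of Theorem 3.1

We first construct a stationary scalar series $v_i$ that satisfies Assumption 2.1 with $K=Cq$ and whose sum $V=\sum_{i=1}^nv_i$ obeys
$$\|V\|_2\ge cn^{1-\beta+(1-\lambda)_+},\qquad E|V|\le0.7\|V\|_2.\tag{26}$$

*Case $\lambda<1$.* Let $m=10^4n$. Let $W_i=m^{-1/2}\sum_{k=0}^{m-1}\zeta_{i-k}$ with i.i.d. standard normal $\zeta_i$, and let $\{W_i'\}$ be an independent copy. Put $v_i=n^{1-\beta-\lambda}W_iW_i'$.

The first and second differences of $v_i$ vanish unless all lags are below $m$. Their $L^q$ norms are at most $Cqn^{1/2-\beta-\lambda}\le Cqn^{-\beta}$ and $Cqn^{-\beta-\lambda}$, respectively. So the assumption holds. For $1\le i\le n$,
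$$\|W_iW_i'-W_0W_0'\|_2^2=2\{1-(1-i/m)^2\}\le0.02^2.$$
Since $E|W_0W_0'|=2/\pi$ and $\|W_0W_0'\|_2=1$, (26) follows.

*Case $\lambda\ge1$.* Put $v_i=n^{-\beta}\sum_{k=0}^{n-1}\zeta_{i-k}$, where the i.i.d. $\zeta_i$ equal $\pm1$ with probability $1/(10n)$ each and are zero otherwise. The second differences vanish, so the assumption holds. We have $\|V\|_2^2=n^{-2\beta}(2n^2+1)/15$ and $P(V\ne0)\le0.4$. The Cauchy–Schwarz inequality gives (26).

In either case, take a further independent sequence $\{g_i\}$ of i.i.d. standard normal variables, and put $u_i=sn^{-3/2}\sum_{k=0}^{n-1}g_{i-k}$. The coefficients are at most $n^{-\beta}$, and $U=\sum_{i=1}^nu_i$ is normal with standard deviation $\sigma\in[s/2,s]$. Define
$$x_i=(u_i+\kappa v_i,\ u_i-\kappa v_i)^\top,\qquad\kappa=\min\Big\{1,\frac{\sigma}{2\|V\|_2}\Big\},\qquad r=\frac{\kappa\|V\|_2}\sigma\le\frac12.$$
This series satisfies Assumption 2.1 with $K=Cq$, and $s_n=\sigma\sqrt{1+r^2}\in[s/2,2s]$.

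Since $\sqrt n\,T_X=U+\kappa|V|$, (26) gives
$$P(T_X\le0)=E\Phi(-\kappa|V|/\sigma)\ge\frac12-\frac{0.7r}{\sqrt{2\pi}}\ge\frac12-0.28r.$$
For the Gaussian vector, rotation invariance gives
$$P(T_Y\le0)=P(g_1+r|g_2|\le0)=\frac12-\frac{\arctan r}\pi\le\frac12-0.29r.$$
Hence $\rho_n\ge r/100$. As $r=\min\{1/2,\|V\|_2/\sigma\}$, the theorem follows from (26). ∎
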